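# Near-Optimal Hardness of Approximate and Penalized Rank Minimization in Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical methods for minimizing the rank of a positive semidefinite matrix tolerate errors in the constraints and discount small eigenvalues. We determine, up to polylogarithmic factors, how much can be gained from either concession in polynomial time.

Given a realizable set of bounded distances among $n$ points, semidefinite programming and a random projection fit the distances in dimension $k\ge\log n$ with error $O(\sqrt{\log n/k})$. We show that error $k^{-1/2}(\log n)^{-C}$ is NP-hard to achieve for every $k\le n^{1-\varepsilon}$, even when an exact solution exists on a line. Here $C$ is an absolute constant.

We then treat the complementarity penalty formulation with parameter $\rho$. After normalization, nuclear norm minimization solves it within a factor $\rho$. We show that the factor $\rho/(\log n)^C$ is NP-hard to achieve for $\rho\le n^{1-\varepsilon}$. A corresponding bound holds for every concave spectral penalty.

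**Keywords:** rank minimization, penalty methods, distance matrix completion, hardness of approximation

**AMS Classification:** 90C22, 90C60, 68Q17

## 1 Introduction to the Approximate Rank Minimization Problem

Many problems in distance geometry, statistics and control take the form

$$\text{minimize }\operatorname{rank}(X)\quad\text{subject to }X\in\mathcal C, \tag{1}$$

where $\mathcal C$ is an affine section of the cone $\mathbb S^n_+$ of positive semidefinite matrices. Shen and Mitchell [22] studied a complementarity formulation of (1) and the associated penalty problem

$$\text{minimize }n-\langle I,U\rangle+\rho\langle X,U\rangle\quad\text{subject to }X\in\mathcal C,\quad 0\preceq U\preceq I. \tag{2}$$

They were motivated by the absence of general guarantees for convex approximations. In tests on distance matrix completion, their method gave lower numerical ranks than the nuclear norm. This paper asks whether any efficient method can have a substantially better guarantee than the convex approach. There are two guarantees to compare against.

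The first concerns penalties. Let $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ be the eigenvalues of $X$. For concave nondecreasing $f$ with $f(0)=0<f(1)$, put

$$F_f(X)=\sum_j f(\lambda_j(X)).$$

Eliminating $U$ from (2) leaves $F_f$ with $f(\lambda)=\min(1,\rho\lambda)$. Other choices give the Schatten penalties and the log-det penalty [8]. Scale $\mathcal C$ so that its minimum trace is one. Subadditivity gives $F_f\ge f(1)$ on $\mathcal C$, and Jensen's inequality gives $F_f\le nf(1/n)$ at a trace minimizer. Nuclear norm minimization therefore has approximation ratio at most

$$nf(1/n)/f(1). \tag{3}$$

For (2) with $1\le\rho\le n$, this ratio is $\rho$.

The second guarantee concerns errors in the constraints. A *$\delta$-realization* of a graph on $n$ vertices with edge lengths $d_{uv}\le2$ is a family of points $p_v$, not necessarily distinct, such that

$$\big|\,|p_u-p_v|^2-d_{uv}^2\,\big|\le\delta\quad\text{for every edge }uv.$$

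If an exact realization exists, one can solve the semidefinite relaxation and project at random to $\mathbb R^k$, where $\log n\le k\le n$. This gives $\delta=O(\sqrt{\log n/k})$, by Johnson and Lindenstrauss [14]. So et al. [24] treat more general constraints.

We show that both guarantees are nearly the best possible unless P = NP, even when a feasible matrix of rank one is promised. Theorem 1 shows that error $k^{-1/2}(\log n)^{-C}$ is out of reach for every $k\le n^{1-\varepsilon}$. This remains true if the points need only be close, on average, to a $k$-dimensional subspace. Theorem 2 gives the same relation between rank and error for correlation matrix completion. Theorem 3 and Corollary 1 show that (3) cannot be improved by a factor $n^\varepsilon$ for any $f$. For problem (2) with $\rho\le n^{1-\varepsilon}$, at most a polylogarithmic improvement is possible.

Saxe [21] proved that exact realizability on the line is NP-hard with lengths 1 and 2. For positive semidefinite completion, Hardt et al. [11] proved hardness of rank $d$ versus rank $2d$. The closest result to ours is that of Chawin and Haviv [4]. For large constant $d$ and $2^{-O(d)}\le\delta\le1/7$, they showed that rank $d$ is NP-hard to distinguish from rank of order $d/(\delta^2\log(1/\delta))$ at error $\delta$. Their theorem covers constant errors, which ours do not, but its ranks do not grow with $n$.

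Over fields $\mathbb F_{2^r}$, Guruswami et al. [9] obtained an exact rank gap of $1$ versus $n^{c/\log\log n}$, assuming that NP has no subexponential algorithms. Chen et al. [5] proved hardness for concave penalties on vectors. Larsen and Nelson [17] and Jain and Tu [13] proved lower bounds for dimension reduction, using instances that have no good low-dimensional solution. In our setting a perfect solution exists, and the obstacle is computational.

Our proof borrows several tools. The tree of hash values is due to Merkle [18], and its combination with the PCP theorem is due to Kilian [16]. We replace their cryptographic assumption with a bound on support size, which will follow from the bound on rank. Soundness against short lists of local assignments appears in [2, 7]. The hash functions come from [10], and the braced parallelogram goes back to the theory of linkages [15].

We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, and

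$$\tau_k(X)=\sum_{j>k}\lambda_j(X).$$

For a Gram matrix, $\tau_k(X)$ is the least sum of squared distances from the points to a subspace of dimension at most $k$. We use Mirsky's theorem [19]: the singular values of a matrix after the first $k$ sum to its nuclear distance from the matrices of rank at most $k$. Logarithms are to base two, and constants in $O(\cdot)$ are absolute.

Section 2 rewrites satisfiability in terms of small tests. Section 3 expresses complementarity through distances. The reduction is assembled in Section 4 and applied to penalties in Section 5.

## 2 A Local Formulation of Satisfiability

### 2.1 Hash Functions

**Lemma 1** ([10, Theorem 3.3]). *Let $q,h\ge2$ be powers of two, let $a,b\ge1$, and put $\gamma=abh/q$. There are $\mathbb F_2$-linear maps $H_r:\mathbb F_q^a\to\mathbb F_q^b$, indexed by $r\in\mathbb F_q$ and constructible in time polynomial in $a,b,h,q$, such that*

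$$\mathbb E_r|H_r(S)|\ge(1-\gamma)|S|\qquad\text{whenever }|S|\le h^b.$$

The construction regards the input as a polynomial $P$ of degree less than $a$. It reduces $P,P^h,\dots,P^{h^{b-1}}$ modulo an irreducible polynomial of degree $a$ and evaluates the results at $r$. The cited theorem gives $\sum_r|H_r(S)|\ge(q-(a-1)(h-1)b)|S|$. The maps are linear because $h$ is a power of two, as observed in [6]. The irreducible polynomial can be found deterministically [23].

For a real function $w$ on $S$, let $H_rw$ denote its image, so $(H_rw)(y)=\sum_{x:H_r(x)=y}w(x)$. Order $S$ by decreasing $|w|$, breaking ties in a fixed way. Call $x$ *shadowed under $r$* if an earlier element has the same image under $H_r$. The next lemma is the standard argument of Berinde et al. [3].

**Lemma 2.** *If $|S|\le h^b$, then*

$$\mathbb E_r\sum_{x\text{ shadowed}}|w(x)|\le\gamma\|w\|_1,\qquad \mathbb E_r\|H_rw\|_1\ge(1-2\gamma)\|w\|_1.$$

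*Proof.* An initial segment $S'$ contains $|S'|-|H_r(S')|$ shadowed elements, and this number has mean at most $\gamma|S'|$. Since $|w|$ is a nonnegative combination of indicators of initial segments, the first inequality follows. Each nonempty fiber has exactly one unshadowed element, so the triangle inequality gives the second. ∎

### 2.2 Blocks and Tests

By the PCP theorem [1], there is a constant $\kappa>0$ for which the following problem is NP-hard. Given a formula $\Phi$ with three literals per clause, distinguish a satisfiable formula (YES) from one in which every assignment violates at least a fraction $\kappa$ of the clauses (NO).

Fix an integer $g\ge1$. Let $m$ be a power of two that bounds the numbers of variables and clauses. We always assume that $m$ is large in terms of $g$ and $\kappa$. Put

$$K=m^{g^2},\qquad t=\log K,\qquad d=\lceil\log m/\log t\rceil\le t.$$

Choose a power of two $q_0\in[t^5,2t^5)$ and let $\Sigma=\mathbb F_{q_0}^t$. Lemma 1 with $h=2$, $a=t^2$ and $b=t$ gives maps

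$$G_r:\Sigma^t\to\Sigma$$

to which Lemma 2 applies for sets of size $K$, with $\gamma\le2t^{-2}$.

Place the variables at leaves of the complete $t$-ary tree of height $d$. For each node $v$ of height $j\ge1$ and each $(\sigma_1,\dots,\sigma_{j-1})\in\mathbb F_{q_0}^{j-1}$, introduce a *block* $(v,\sigma_1,\dots,\sigma_{j-1})$. A block is a group of bits representing an element of $\Sigma^t$, with one entry for each child of $v$. At height one, the first bit of each entry is read as the value of the corresponding leaf.

There is one *test* $T=(\sigma,c)$ for each $\sigma\in\mathbb F_{q_0}^{d-1}$ and each clause $c$. It lists the blocks $(v,\sigma_1,\dots,\sigma_{j-1})$ along the three paths from the variables of $c$ to the root. This is a list of $3d$ blocks, with repetitions. The test accepts if both of the following hold:

- For each listed block of height $j<d$, its image under $G_{\sigma_j}$ equals the corresponding entry of its parent block.
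- The three leaf values satisfy $c$.

Since $q_0^{d-1}\le t^{6(d-1)}\le m^6$, there are at most $m^7$ tests. If $\Phi$ is satisfiable, filling the blocks from the leaves upward makes every test accept.

We put the tests in a uniform algebraic form. A *check* is a condition

$$\beta(x)=1\quad\text{or}\quad\beta'(x)=1,$$

where $\beta,\beta'$ are linear forms over $\mathbb F_2$. One check can force an auxiliary bit to equal one. Using that bit, a check can express the disjunction of any two affine equations. In particular, $x_3=x_1x_2$ is equivalent to the pair of checks

$$(x_1=1\text{ or }x_3=0),\qquad(x_1=0\text{ or }x_3=x_2).$$

Each test is computed by a circuit with $t^{O(1)}$ AND and NOT gates. We give each test private bits for its gates, and pad with unused bits and repeated checks. Each test then has exactly $L$ bits and $L$ checks, where

$$L=t^{c_0}$$

for an absolute integer $c_0\ge3$. The contents of its blocks are accepted exactly when they extend to a solution of its checks.

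### 2.3 Decoding Sparse Local Distributions

Suppose that every block $B$ has a probability distribution $\mu_B$ on its contents, and every test $T$ has a distribution $\mu_T$ on its $L$ bits. Call $T$ *coherent* if:

1. A sample from $\mu_T$ satisfies all checks with probability at least $1-t^{-2}$.
2. For each block $B$ of $T$, the marginal of $\mu_T$ on $B$ is within $t^{-2}$ of $\mu_B$ in $\ell_1$.
3. For each block $B$ of $T$, the $K$ most likely contents have $\mu_B$-mass at least $1-t^{-2}$.

**Proposition 1.** *If all but a fraction $t^{-2}$ of the tests are coherent, then $\Phi$ is not a NO instance.*

*Proof.* Let $S_B$ consist of the $K$ most likely contents of $B$, ordered by $\mu_B$. Given $\sigma$ and a content $\xi$ of its root block, we decode downward. A block $B$ of height $j<d$ receives the first element of $S_B$ whose image under $G_{\sigma_j}$ is the entry prescribed by its parent. If there is none, it receives zero. This produces an assignment $A(\sigma,\xi)$ of $\Phi$.

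Choose $T=(\sigma,c)$ uniformly and draw $x\sim\mu_T$. Suppose that $x$ satisfies the checks, and that for every listed block $B$ of height $j<d$, the content $x_B$ lies in $S_B$ and is unshadowed under $\sigma_j$. Decoding from $x_{\rm root}$ then reproduces $x$ along all three paths, so $A(\sigma,x_{\rm root})$ satisfies $c$.

For coherent $T$, the condition on a given block fails with probability at most

$$2t^{-2}+\mu_B\{\text{elements of }S_B\text{ shadowed under }\sigma_j\}.$$

The block of height $j$ on a given path depends only on $c,\sigma_1,\dots,\sigma_{j-1}$. Hence $\sigma_j$ is independent of it, and Lemma 2 bounds the mean of the last term by $2t^{-2}$.

Incoherent tests and violated checks each contribute at most $t^{-2}$ to the failure probability. Replacing $x_{\rm root}$ by a sample $\xi$ from the distribution of the root block costs another $t^{-2}$. After this replacement, $(\sigma,\xi)$ is independent of $c$. Thus $A(\sigma,\xi)$ violates an expected fraction at most $(3+12d)t^{-2}\le15/t<\kappa$ of the clauses. ∎

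## 3 Distance Formulation for Complementarity Constraints

A *sign system* consists of *terminals*, *switches*, and relations of three types:

$$\text{(E)}\ \ u'=u,\qquad\text{(R)}\ \ u'=\theta u,\qquad\text{(N)}\ \ |u+u'+u''|=1.$$

Here $u,u',u''$ are distinct terminals and $\theta$ is a switch. A solution assigns $\pm1$ to all terminals and switches so that the relations hold.

We associate a graph with the system.

- There is a base vertex $o$. Each terminal $u$ gives vertices $u^+$ and $u^-$. They are joined to $o$ with length 1 and to each other with length 2.
- An (E) relation gives an edge of length 2 from $u'^+$ to $u^-$.
- Each (R) or (N) relation has its own *frame* of four new vertices $P_{ab}$, with $a,b\in\{+,-\}$. We join $P_{ab}$ to $u^a$ and $u'^b$ with length 1, and $P_{+b}$ to $P_{-b}$ with length 2.
- For an (N) relation, we join $P_{++}$ to $u''^-$ with length 1.
- For each ordered pair of (R) relations with the same switch, possibly equal, we join $P_{++},P_{--}$ of the first frame to $P_{+-},P_{-+}$ of the second, with length 2.

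Every vertex is connected to $o$ by at most two edges of length 1.

A solution of the system gives a realization on the line: put $o$ at $0$, $u^\pm$ at $\pm u$, and $P_{ab}$ at $au+bu'$. Each edge in the last family then has one endpoint at $0$ and the other at $\pm2$.

In higher dimensions, that last family forces all the sums $u+u'$ belonging to a switch to be orthogonal to all its differences $u-u'$. This is a semidefinite complementarity constraint. The following lemma, familiar from quantum state discrimination [12], shows that it is stable.

**Lemma 3.** *For real matrices $A,B$ with the same number of rows, there is an orthogonal projector $Q$ such that*

$$\|QA\|_F^2+\|(I-Q)B\|_F^2\le\|A^TB\|_*.$$

*Proof.* Put $Y=AA^T$ and $Z=BB^T$, and let $Q$ project onto the negative eigenspace of $Y-Z$. The left side equals $\frac12(\operatorname{tr}Y+\operatorname{tr}Z-\|Y-Z\|_*)$. The Powers–Størmer inequality [20] states that $\|Y^{1/2}-Z^{1/2}\|_F^2\le\|Y-Z\|_*$. The left side is therefore at most

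$$\operatorname{tr}(Y^{1/2}Z^{1/2})\le\|Y^{1/2}Z^{1/2}\|_*=\|A^TB\|_*.\qquad∎$$

Let the graph have $n$ vertices. Consider a placement in any dimension, with $o$ at the origin and Gram matrix $X$. We identify vertices with their positions and write $u$ for $u^+$. For $0<\eta\le1$ and an integer $k\ge1$, we use three conditions:

- **(a)** Every squared edge length is within $\eta^4$ of its prescribed value.
- **(b)** The edges of prescribed length 2 have squared lengths within $\eta^2/\sqrt k$ of a common number.
- **(c)** $\tau_k(X)\le\eta^2n$.

**Proposition 2.** *Assume (a)–(c). Then $|u-u'|=O(\eta)$ for each (E) relation, and $|u+u'+u''|=1+O(\eta)$ for each (N) relation. Moreover, there are symmetric orthogonal matrices $R_\theta$ and a subspace $E$ of dimension at most $k$ such that*

$$\sum_{\text{(R) relations}}|u'-R_\theta u|^2+\sum_{\text{terminals}}\operatorname{dist}(u,E)^2=O(\eta^2n). \tag{4}$$

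*Proof.* By (a) and the parallelogram law, $|u^++u^-|^2\le5\eta^4$. The same bound holds for $|u'+u^-|^2$ in an (E) relation, which proves the first claim.

In a frame, the same law gives $|P_{+b}+P_{-b}-2u'^b|^2\le5\eta^4$. The vectors $y_\pm=P_{\pm b}-u^\pm$ thus satisfy

$$|y_\pm|^2\le1+\eta^4,\qquad y_++y_-=2u'^b+O(\eta^2).$$

Another application gives $|y_+-y_-|^2=O(\eta^2)$. Hence

$$P_{ab}=au+bu'+O(\eta), \tag{5}$$

and the claim for (N) follows.

Let $E$ attain $\tau_k(X)$, and let $\Pi$ be its orthogonal projector. Fix a switch $\theta$ that occurs in $D_\theta$ relations. Form matrices $A$ and $B$ with one column for each of these relations, equal to $(P_{++}-P_{--})/2$ and $(P_{+-}-P_{-+})/2$ respectively. The identity

$$2\langle x-x',y-y'\rangle=|x-y'|^2+|x'-y|^2-|x-y|^2-|x'-y'|^2$$

and (b) bound each entry of $A^TB$ in absolute value by $\eta^2/\sqrt k$.

Let $b_\theta$ be the sum of squared distances from the vertices of these frames to $E$. Then

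$$\|A^TB-A^T\Pi B\|_*\le\|(I-\Pi)A\|_F\,\|(I-\Pi)B\|_F\le b_\theta.$$

Apply Cauchy–Schwarz to the first $k$ singular values of $A^TB$, and Mirsky's theorem to the others. This gives

$$\|A^TB\|_*\le\sqrt k\,\|A^TB\|_F+b_\theta\le\eta^2D_\theta+b_\theta. \tag{6}$$

Take $Q$ from Lemma 3 and put $R_\theta=I-2Q$. We have

$$R_\theta\frac{A+B}2-\frac{A-B}2=(I-Q)B-QA,$$

and the squared Frobenius norm of this matrix is at most $\|A^TB\|_*$. By (5), the columns of $(A+B)/2$ and $(A-B)/2$ are $u+O(\eta)$ and $u'+O(\eta)$. So $\theta$ contributes $O(\eta^2D_\theta+b_\theta)$ to (4). Frames are disjoint, and therefore $\sum_\theta D_\theta\le n$ and $\sum_\theta b_\theta\le\eta^2n$. The second sum in (4) is bounded by (c). ∎

Inequality (6) is the only place where an accuracy of order $k^{-1/2}$ is needed.

## 4 A Reduction Scheme for Distance Matrix Completion

### 4.1 Construction

Given $\varepsilon\in(0,1)$, choose $g$ so that $(1-\varepsilon)(g^2+2g+9)\le g^2-1$. Construct the tests of Section 2, and put

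$$\eta=L^{-16}.$$

Apply Lemma 1 with $h=m^g$, $q=m^{g+1}$, $a=L$ and $b=g$, and restrict the maps to $\mathbb F_2^L$. We obtain linear maps $H_r:\mathbb F_2^L\to\mathbb F_q^g$. Lemma 2 applies to them for sets of size $K$, with $\gamma=Lg/m\le\eta$.

Fix a test with checks $(\beta_j,\beta_j')$, $1\le j\le L$. For $s=(r,j)$ in $\mathcal S=\mathbb F_q\times\{1,\dots,L\}$, define the linear map

$$J_s(x)=(\beta_j(x),\beta'_j(x),H_r(x))\in W:=\mathbb F_2^\ell,\qquad\ell=2+g\log q\le L.$$

Let $w_1,\dots,w_\ell$ be the unit vectors of $W$. Let $\mathbf 1_z\in\mathbb F_2^L$ be the unit vector of the bit $z$.

The sign system has a distinguished terminal $e$ and a switch $\theta_z$ for each bit $z$. A bit shared by several tests has the same switch in all of them.

For each of the $3d$ blocks $B$ listed by a test, we create a *chain*. The chain orders the bits of the test as $z_1,\dots,z_L$. It starts with the bits of $B$, in an order depending only on $B$. It has its own terminals $\psi_i(s,\alpha)$, for $0\le i\le L$, $s\in\mathcal S$ and $\alpha\in W$, and the following relations:

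1. $\psi_0(s,\alpha)=e$.
2. For $i\ge1$, $\psi_i(s,\alpha)=\psi_{i-1}(s,\alpha)$ if $\alpha\cdot J_s(\mathbf 1_{z_i})=0$, and $\psi_i(s,\alpha)=\theta_{z_i}\psi_{i-1}(s,\alpha)$ otherwise.
3. For $1\le j\le\ell$, $\psi_i(s,\alpha+w_j)=\theta_{i,s,j}\psi_i(s,\alpha)$. The switch $\theta_{i,s,j}$ is private to the chain.
4. Except in the first chain of the test, $\psi_L(s,\alpha)$ equals the corresponding terminal of that first chain.
5. $|\psi_L(s,\alpha)+\psi_L(s,\alpha+w_1)+\psi_L(s,\alpha+w_2)|=1$.

Let $\Gamma$ be the graph of this system, and let $M\le m^7$ be the number of tests. Each test has $3d(L+1)|\mathcal S||W|$ terminals, and at most $\ell+3$ times as many relations. The number of vertices therefore satisfies

$$n=O(L^3M|\mathcal S||W|),\qquad K\le n\le m^{g^2+2g+9}. \tag{7}$$

The construction takes polynomial time. By the choice of $g$,

$$n^{1-\varepsilon}\le K/m\le\eta K/2. \tag{8}$$

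**Proposition 3.** *If $\Phi$ is satisfiable, then $\Gamma$ has an exact realization on the line.*

*Proof.* Assign all bits so that every check holds. In a chain, let $x^i$ be the assignment of the test with all but its first $i$ bits replaced by zero. Set

$$e=1,\quad\theta_z=(-1)^{x_z},\quad\theta_{i,s,j}=(-1)^{w_j\cdot J_s(x^i)},\quad\psi_i(s,\alpha)=(-1)^{\alpha\cdot J_s(x^i)}.$$

Relations 1–4 hold by linearity. Relation 5 holds because the first two coordinates of $J_s(x^L)$ are not both zero. ∎

### 4.2 Properties of Approximately Low Rank Solutions

Throughout this subsection, $1\le k\le n^{1-\varepsilon}$, and a placement of $\Gamma$ satisfies (a)–(c). Take $E$ and the matrices $R_\theta$ from Proposition 2, and write $R_z$ for $R_{\theta_z}$.

Each $\psi_i$ is now a vector-valued function on $\mathcal S\times W$. For such functions we use the Fourier transform and norm

$$\widehat\psi(s,y)=\mathbb E_\alpha(-1)^{\alpha\cdot y}\psi(s,\alpha),\qquad\|\psi\|^2=\mathbb E_{s,\alpha}|\psi(s,\alpha)|^2=\mathbb E_s\sum_y|\widehat\psi(s,y)|^2.$$

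To define the *defect* of a test, add $|u'-u|^2$ over its (E) relations, $|u'-R_\theta u|^2$ over its (R) relations, and $\operatorname{dist}(u,E)^2$ over its terminals $\psi_i(s,\alpha)$. Then divide by $|\mathcal S||W|$.

There are at most $n$ relations of type (E), so Proposition 2 and (7) show that the mean defect is $O(L^3\eta^2)$. Call a test *good* if its defect is at most $\eta$. By Markov's inequality, all but a fraction $O(L^{-13})$ of the tests are good.

**Proposition 4.** *For each $\psi_i$ in a chain of a good test, there are sets $Y_{i,s}\subseteq W$ of size at most $k$ such that*

$$\mathbb E_s\sum_{y\notin Y_{i,s}}|\widehat\psi_i(s,y)|^2\le L^{-6}.$$

*Proof.* Fix $s$. Let $\Psi$ have columns $\psi_i(s,\alpha)/\sqrt{|W|}$, and put $V=\Psi^T\Psi$. By (a), $\|\Psi\|_F^2\le2$. Let $Z_j$ be the permutation matrix of translation by $w_j$, and put

$$\epsilon_j=\|\Psi Z_j-R_{\theta_{i,s,j}}\Psi\|_F.$$

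The inequality $\|A^TA-B^TB\|_*\le\|A-B\|_F(\|A\|_F+\|B\|_F)$ gives $\|Z_j^TVZ_j-V\|_*\le3\epsilon_j$. Every translation of $W$ is a product of distinct $Z_j$. Hence the average $\overline V$ of $Z^TVZ$ over all translations $Z$ satisfies

$$\|\overline V-V\|_*\le3\sum_j\epsilon_j.$$

The matrix $\overline V$ is diagonal in the Fourier basis, with eigenvalues $|\widehat\psi_i(s,y)|^2$. Projecting the columns of $\Psi$ onto $E$ shows that $V$ is within nuclear distance $\mathbb E_\alpha\operatorname{dist}(\psi_i(s,\alpha),E)^2$ of a matrix of rank at most $k$.

Let $Y_{i,s}$ index the $k$ largest eigenvalues of $\overline V$. Mirsky's theorem bounds the sum of the others by

$$3\sum_j\epsilon_j+\mathbb E_\alpha\operatorname{dist}(\psi_i(s,\alpha),E)^2.$$

The test is good, so $\mathbb E_s\sum_j\epsilon_j^2\le\eta$. The displayed expression thus has mean at most $3\sqrt{\ell\eta}+\eta\le L^{-6}$. ∎

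We next define the local distributions. The matrices $\Pi_z^0=(I+R_z)/2$ and $\Pi_z^1=(I-R_z)/2$ are complementary orthogonal projectors. For an assignment $x=(x_1,\dots,x_i)$ of the first $i$ bits of a chain, put

$$e_x=\Pi_{z_i}^{x_i}\cdots\Pi_{z_1}^{x_1}\frac{e}{|e|},\qquad\mu_i(x)=|e_x|^2.$$

Projectors of different bits need not commute. Even so, Pythagoras' theorem shows that $\mu_i$ is a probability distribution with marginal $\mu_{i-1}$.

If the chain starts with the block $B$, the marginal of $\mu_L$ on $B$ depends only on $B$. We call it $\mu_B$, and choose $\mu_B$ arbitrarily for blocks listed by no test. For a test $T$, let $\mu_T$ be the distribution $\mu_L$ of its first chain.

Regard partial assignments as elements of $\mathbb F_2^L$ by padding with zeros. For a family $F=(F_s)_{s\in\mathcal S}$ of sets of assignments of length $i$, define

$$[F](s,\alpha)=\sum_{x\in F_s}(-1)^{\alpha\cdot J_s(x)}e_x.$$

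The Fourier coefficient of $[F]$ at $(s,y)$ is the sum of the $e_x$ with $x\in F_s$ and $J_s(x)=y$. If each $J_s$ is injective on $F_s$, then

$$\|[F]\|^2=\mathbb E_s\,\mu_i(F_s). \tag{9}$$

If each $J_s$ is at most two-to-one on $F_s$, then $\|[F]\|^2$ is at most twice the right side.

**Proposition 5.** *For each chain of a good test and each $0\le i\le L$, there are a set $S_i$ of at most $K/2$ assignments of length $i$ and subsets $F^i_s\subseteq S_i$ such that $J_s$ is injective on $F^i_s$ and*

$$\|\psi_i-[F^i]\|\le2(i+1)L^{-3}.$$

*Proof.* For $i=0$, take the empty assignment. The error is at most $\sqrt\eta+\eta^4$.

Suppose the statement holds for $i-1$. Define an isometry $\mathcal U$ by

$$(\mathcal U\psi)(s,\alpha)=\big(\Pi_{z_i}^0+(-1)^{\alpha\cdot J_s(\mathbf 1_{z_i})}\Pi_{z_i}^1\big)\psi(s,\alpha).$$

Relation 2 gives $\|\psi_i-\mathcal U\psi_{i-1}\|\le\sqrt\eta$. Let $S^+$ and $F_s^+$ consist of all one-bit extensions of the elements of $S_{i-1}$ and $F_s^{i-1}$. Then $\mathcal U[F^{i-1}]=[F^+]$ and $|S^+|\le K$. Also, $J_s$ is at most two-to-one on $F_s^+$. We make three deletions.

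*First,* for $s=(r,j)$, delete from $F_s^+$ the elements that are shadowed under $r$ in $S^+$, with weights $\mu_i$. Call the result $F'_s$. The map $J_s$ is injective on $F'_s$, and Lemma 2 gives

$$\|[F^+]-[F']\|\le\sqrt{2\eta}.$$

*Second,* let $F''_s=\{x\in F'_s:J_s(x)\in Y_{i,s}\}$. By injectivity, $|F''_s|\le k$. We have $[F'']=\mathcal P[F']$, where $\mathcal P$ is the orthogonal projection that keeps the Fourier coefficients in the sets $Y_{i,s}$. Proposition 4 gives

$$\|\psi_i-[F'']\|\le\|\psi_i-\mathcal P\psi_i\|+\|\mathcal P(\psi_i-[F'])\|\le L^{-3}+\|\psi_i-[F']\|.$$

*Third,* let $S_i=\{x:\Pr_s(x\in F''_s)\ge\eta\}$ and $F_s^i=F''_s\cap S_i$. Counting and (8) give $|S_i|\le k/\eta\le K/2$. By (9),

$$\|[F'']-[F^i]\|^2=\sum_{x\notin S_i}\mu_i(x)\Pr_s(x\in F''_s)\le\eta.$$

In total, the error grows by at most $L^{-3}+(2+\sqrt2)\sqrt\eta\le2L^{-3}$. ∎

**Proposition 6.** *Every good test is coherent.*

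*Proof.* Consider one of its chains. Write $\mu=\mu_L$ and $\nu_s(y)=|\widehat\psi_L(s,y)|^2$. Let $\widetilde\nu_s$ be the image under $J_s$ of the restriction of $\mu$ to $F_s^L$. By injectivity, $\widetilde\nu_s(y)$ is the squared length of the Fourier coefficient of $[F^L]$ at $(s,y)$. Cauchy–Schwarz and Proposition 5 give

$$\mathbb E_s\|\nu_s-\widetilde\nu_s\|_1\le\|\psi_L-[F^L]\|\,\big(\|\psi_L\|+\|[F^L]\|\big)=O(L^{-2}).$$

By (a), $\nu_s(W)\ge1-\eta^4$. Thus $\mathbb E_s\mu(F_s^L)\ge1-O(L^{-2})$, and it follows that

$$\mu(S_L)\ge1-O(L^{-2}),\qquad\mathbb E_s\|\nu_s-J_s\mu\|_1=O(L^{-2}). \tag{10}$$

Since $L\ge t^3$, the first estimate proves condition 3 of coherence for the block at the start of the chain.

For condition 1, Parseval's identity gives

$$\mathbb E_\alpha|\psi_L(s,\alpha)+\psi_L(s,\alpha+w_1)+\psi_L(s,\alpha+w_2)|^2=\nu_s(W)+8\nu_s\{y_1=y_2=0\}.$$

The left side is $1+O(\eta)$ by Proposition 2, so $\nu_s\{y_1=y_2=0\}=O(\eta)$. By (10), a sample from $\mu$ violates a uniformly chosen check with probability $O(L^{-2})$. It therefore violates some check with probability $O(L^{-1})\le t^{-2}$.

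For condition 2, use primes for the first chain of the test, so that $\mu'=\mu_T$. Relation 4 gives $\|\psi_L-\psi'_L\|\le\sqrt\eta$, and hence $\mathbb E_s\|\nu_s-\nu'_s\|_1=O(\sqrt\eta)$. Apply (10) to both chains and discard the first two coordinates of $J_s$. This gives

$$\mathbb E_r\|H_r(\mu-\mu')\|_1=O(L^{-2}).$$

The set $S_L\cup S'_L$ has at most $K$ elements, and both distributions have mass $O(L^{-2})$ outside it. Apply the second inequality of Lemma 2 to the restriction of $\mu-\mu'$ to this set. We obtain $\|\mu-\mu'\|_1=O(L^{-2})$. The marginal of $\mu$ on its first block $B$ is $\mu_B$, so condition 2 follows. ∎

Propositions 1 and 6 together prove the following statement.

**Proposition 7.** *If $\Phi$ is a NO instance and $1\le k\le n^{1-\varepsilon}$, then no placement of $\Gamma$ satisfies (a)–(c).*

### 4.3 The Relation Between Rank and Accuracy

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1)$, given a graph on $n$ vertices with lengths in $\{1,2\}$ and a base vertex $o$, it is NP-hard to distinguish between these cases:*

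- *YES: The graph has an exact realization on the line.*
- *NO: For every integer $1\le k\le n^{1-\varepsilon}$, every $\delta$-realization with $p_o=0$ and $\delta\le k^{-1/2}(\log n)^{-C}$, in any dimension, has a Gram matrix $X$ with*
$$\tau_k(X)\ge n/(\log n)^C.$$

*In particular, the NO case has no such $\delta$-realization in $\mathbb R^k$.*

*Proof.* Use $\Gamma$ and take $C=64c_0$. Proposition 3 gives the YES case. Since $t=\log K\le\log n$, we have $(\log n)^{-C}\le\eta^4$. The realizations in the statement therefore satisfy (a) and (b). For a NO instance, Proposition 7 gives $\tau_k(X)>\eta^2n\ge n(\log n)^{-C}$. ∎

A proposed realization with rational coordinates can be checked in polynomial time. Hence, unless P = NP, no polynomial algorithm finds a realization of this accuracy in $\mathbb R^k$ for all graphs realizable on the line. The same holds for randomized algorithms unless RP = NP. Graphs realizable on the line are also realizable in $\mathbb R^3$, which is the setting of the tests in [22].

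**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1)$, given a partial symmetric matrix of order $n$ with unit diagonal, it is NP-hard to distinguish between these cases:*

- *YES: It has a positive semidefinite completion of rank at most two.*
- *NO: For every integer $1\le k\le n^{1-\varepsilon}$, each positive semidefinite matrix of rank at most $k$ misses some specified entry by more than $k^{-1/2}(\log n)^{-C}$.*

*Proof.* Put $b=\eta^4/4$ and choose $\phi$ with $\cos\phi=1-b/2$. On each edge $uv$ of $\Gamma$, specify the rational entry $\cos(d_{uv}\phi)$. A realization $p$ on the line gives a completion with Gram vectors $(\cos\phi p_v,\sin\phi p_v)$.

Conversely, suppose the inner products of vectors $y_v\in\mathbb R^k$ fit the specified entries within $\eta^8/(32\sqrt k)$. Put $p_v=(y_v-y_o)/\sqrt b$. The two kinds of edges then have squared lengths within $\eta^4/(2\sqrt k)$ of $1$ and $4-b$, respectively. Conditions (a) and (b) hold, and $\tau_k=0$. Proposition 7 excludes this for a NO instance. Finally, $\eta^8/32\ge(\log n)^{-128c_0-1}$ for large $n$. ∎

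## 5 Hardness of the Penalty Formulation

The calmness result for (2) in [22] assumes that $\mathcal C$ contains a positive definite matrix. We arrange that our instances satisfy this assumption in both cases.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix $\varepsilon\in(0,1)$. Let $\mathcal C\subseteq\mathbb S^N_+$ be given by rational linear equations that include $\operatorname{tr}X=1$, and suppose it contains a positive definite matrix. With $k=\lceil N^{1-\varepsilon}\rceil$, it is NP-hard to distinguish between these cases:*

- *YES: $\mathcal C$ contains a matrix of rank one.*
- *NO: Every $X\in\mathcal C$ satisfies $\tau_k(X)\ge(\log N)^{-C}$.*

*Proof.* Construct $\Gamma$ with $\varepsilon/2$ in place of $\varepsilon$, and put $N=2n$. For large $n$, we have $k\le n^{1-\varepsilon/2}\le n/2$. Let $C_1$ be the constant in Theorem 1.

For a symmetric matrix $Y$ indexed by the vertices other than $o$, define $D_{uv}(Y)=Y_{uu}+Y_{vv}-2Y_{uv}$, reading entries that involve $o$ as zero. Let $\mathcal C$ consist of the matrices

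$$X=\begin{pmatrix}Y&0\\0&sI_{n+1}\end{pmatrix}\succeq0,\qquad\operatorname{tr}X=1,$$

for which some real number $a$ satisfies

$$D_{uv}(Y)=a\,d_{uv}^2+\frac sn D_{uv}(I)\qquad\text{for every edge }uv.$$

Eliminating $a$ leaves rational linear equations in $X$. Taking $a=0$ and $Y=(s/n)I$, with $s>0$ fixed by the trace, gives a positive definite point. In the YES case, a scaled realization on the line gives a point of rank one with $s=0$.

Consider any $X\in\mathcal C$ in the NO case. If $(n+1)s\ge1/4$, then $\tau_k(X)\ge(n+1-k)s\ge1/8$.

Otherwise $\operatorname{tr}Y\ge3/4$ and $s\le1/(4n)$. Each vertex is connected to $o$ by at most two unit edges, and $D_{uv}(I)\le2$. Hence $Y_{vv}\le4(a+2s/n)$. Summing over $v$ gives $3/4\le4na+8s$, so $a\ge1/(8n)$ for large $n$. It follows that $Y/a$ is the Gram matrix of a $\delta$-realization with

$$\delta\le\frac{2s}{na}\le\frac4n\le k^{-1/2}(\log n)^{-C_1}.$$

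Theorem 1 now gives

$$\tau_k(X)\ge\tau_k(Y)\ge\frac{an}{(\log n)^{C_1}}\ge\frac1{8(\log n)^{C_1}}.$$

We may take $C=C_1+1$. ∎

**Corollary 1.** *On the same instances, for every concave nondecreasing $f$ with $f(0)=0$,*

$$\min_{\mathcal C}F_f=f(1)\ \text{ in the YES case},\qquad\inf_{\mathcal C}F_f\ge\frac{kf(1/k)}{(\log N)^C}\ \text{ in the NO case}.$$

*In particular, for $(\log N)^C<\rho\le N^{1-\varepsilon}$, it is NP-hard to decide whether the penalty problem (2), in matrices of order $N$, has optimal value $1$ or optimal value at least $\rho/(\log N)^C$.*

*Proof.* Every feasible matrix has $F_f\ge f(1)$, with equality at rank one. For $j>k$ we have $\lambda_j(X)\le1/k$, so concavity gives $f(\lambda_j)\ge\lambda_j\,kf(1/k)$. Sum over $j>k$ and apply Theorem 3. For $f(\lambda)=\min(1,\rho\lambda)$ with $1\le\rho\le k$, we have $f(1)=1$ and $kf(1/k)=\rho$. ∎

Since $kf(1/k)\ge N^{-\varepsilon}\cdot Nf(1/N)$ and $\varepsilon$ is arbitrary, the nuclear norm ratio (3) cannot be improved by any fixed power of $N$ unless P = NP. For example, when $0<p<1$, that ratio for the Schatten penalty $\sum_j\lambda_j^p$ is $N^{1-p}$, and the ratio $N^{1-p-\varepsilon}$ is NP-hard to achieve.

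## 6 Conclusions

For distance matrix completion in dimension $k$, with $\log n\le k\le n^{1-\varepsilon}$, the least error that a randomized polynomial algorithm can guarantee is $k^{-1/2}$ up to a polylogarithmic factor, unless RP = NP. For the normalized penalty formulation with $1\le\rho\le n^{1-\varepsilon}$, the best approximation ratio is $\rho$ in the same sense. Convex relaxation, followed in the first case by a random projection, attains both bounds. Any larger advantage for a penalty method must therefore come from additional structure in the instances, such as the random sampling used in [22].

The exponent $C$ produced by the proof is large, and the exact logarithmic factor remains open. Our instances also have many coincident points. We do not know whether the same relation between rank and accuracy holds when the hidden points are in general position.
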